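# On the convergence rates of general projection–pursuit estimators under the common principal components model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection–pursuit estimators of the common principal directions of $k$ populations in $\mathbb R^p$ successively maximize a weighted sum of a smooth increasing score $f$ of the squared scales. Boente, Molina and Sued (2010) proved their asymptotic normality under a non–singularity condition on the Hessian of this index. We determine what is lost without that condition, assuming that the scale is smooth and that the common directions are the unique successive maximizers of the population index.

For convex $f$ the condition is automatic. If $f''<0$, as for the logarithm, the error of the $m$–th direction based on $N$ observations is $O_p(N^{-\gamma_m})$, with $\gamma_m=\frac14(\frac23)^m$. For every non–convex $f$, we construct normal populations at which the rates $N^{-1/6},N^{-1/9},N^{-2/27},\dots$ are exact for all $m<\min(k,p)$, even with the sample variance, and we obtain the limit distribution. With two populations and $f''<0$, all errors are $O_p(N^{-1/6})$. With three populations and non–convex $f$, no positive exponent is valid in all dimensions.

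*Some key words:* Common principal components; Convergence rates; Lower bounds; Projection–pursuit; Singular Hessian.

## 1 Introduction

The *common principal components* (CPC) model of Flury (1984) describes $k$ populations in $\mathbb R^p$ whose scatter matrices share their axes:
$$\boldsymbol\Sigma_i=\boldsymbol\beta\boldsymbol\Lambda_i\boldsymbol\beta^{\rm T},\qquad \boldsymbol\Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{ip}),\qquad 1\le i\le k, \tag{1.1}$$
with $\boldsymbol\beta=(\boldsymbol\beta_1,\dots,\boldsymbol\beta_p)$ orthogonal. Consider independent samples of sizes $n_i$, and put $N=\sum_i n_i$ and $\tau_{iN}=n_i/N$. Let $s_i(\mathbf a)$ be a scale estimator computed from the projection of the $i$–th sample on $\mathbf a$. Given an increasing score $f$, the estimators of Boente, Pires and Rodrigues (2006) are
$$\widehat{\boldsymbol\beta}_m\in\operatorname*{argmax}_{\mathbf a\in\mathcal B_m}\rho_N(\mathbf a),\qquad \rho_N(\mathbf a)=\sum_{i=1}^k\tau_{iN}f\big(s_i^2(\mathbf a)\big),\qquad \widehat\lambda_{im}=s_i^2(\widehat{\boldsymbol\beta}_m), \tag{1.2}$$
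where $\mathcal B_m$ is the set of unit vectors orthogonal to $\widehat{\boldsymbol\beta}_1,\dots,\widehat{\boldsymbol\beta}_{m-1}$. The normal likelihood suggests the choice $f=\log$.

For one population, the method goes back to Li and Chen (1985), and its asymptotic distribution is due to Cui, He and Ng (2003). Boente, Molina and Sued (2010), hereafter BMS, treated several populations. They proved consistency when the successive maximizers of the population index are unique and the maxima are strictly decreasing. They proved root–$N$ asymptotic normality when, in addition, the index is smooth and certain matrices $\mathbf A_m$ are non–singular. For a single elliptical population, this last condition follows from the separation of the maxima.

The aim of this paper is to show that for several populations it does not follow, and to find the exact cost of removing it. As an illustration, take $f=\log$, the sample variance, and three normal samples of equal size with
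$$\boldsymbol\Sigma_1=\operatorname{diag}(9,3,5),\qquad \boldsymbol\Sigma_2=\operatorname{diag}(9,6,1),\qquad \boldsymbol\Sigma_3=\operatorname{diag}(3,6,7). \tag{1.3}$$
Each matrix has simple eigenvalues and the estimators are consistent. Nevertheless, the error of $\widehat{\boldsymbol\beta}_1$ has exact order $N^{-1/6}$, and that of $\widehat{\boldsymbol\beta}_2$ has exact order $N^{-1/9}$. The first rate comes from a quartic maximum. The second arises because an error $\delta$ in one direction tilts the next maximization problem by $\delta^2$, which moves a quartic maximum by $\delta^{2/3}$. We show that this loss can recur at every step, and that nothing worse can happen when $f''<0$.

Slow rates at a single degenerate optimum are well known; see Rotnitzky, Cox, Bottai and Robins (2000) for likelihoods, and Eltzner and Huckemann (2019) for the rate $N^{-1/6}$ of means on spheres. Hölder exponents that deteriorate at each step of a reduction appear in the error bounds of Sturm (2000) for matrix inequalities. For ordinary principal components, Liao, Kim, Barnum and Kyrillidis (2023) bound the propagation of errors through deflation by factors depending on the eigenvalue gaps, so the order of the error is preserved. To our knowledge, neither the deterioration of the exponent in (1.2) nor its dependence on the number of populations has been established before.

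Section 2 contains the notation and the assumptions. The upper bounds and the constructions are stated in Section 3, and all proofs are given in the Appendix.

## 2 The projection index: Notation and Assumptions

Throughout, $f:(0,\infty)\to\mathbb R$ is twice continuously differentiable with $f'>0$. The numbers $k$ and $p\ge2$ are fixed, and $N^{1/2}(\tau_{iN}-\tau_i)\to0$ for arbitrary fixed weights $\tau_i>0$. Any measurable choice of maximizers is allowed in (1.2), with signs such that $\widehat{\boldsymbol\beta}_m^{\rm T}\boldsymbol\beta_m\ge0$.

Let $\mathcal S_p$ be the unit sphere, and $\mathcal C_m$ the set of unit vectors orthogonal to $\boldsymbol\beta_1,\dots,\boldsymbol\beta_{m-1}$. A dot denotes a gradient. Put $\boldsymbol\lambda_m=(\lambda_{1m},\dots,\lambda_{km})^{\rm T}$, define $\widehat{\boldsymbol\lambda}_m$ likewise, and let
$$\Phi(\mathbf y)=\sum_{i=1}^k\tau_if(y_i),\qquad \rho(\mathbf a)=\Phi\Big(\sum_{r=1}^p(\mathbf a^{\rm T}\boldsymbol\beta_r)^2\boldsymbol\lambda_r\Big),\qquad \nu_m=\Phi(\boldsymbol\lambda_m).$$
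We consider the following assumptions.

**B1.** Model (1.1) holds with all $\lambda_{im}>0$, and $\sup_{\mathbf a\in\mathcal S_p}|s_i^2(\mathbf a)-\mathbf a^{\rm T}\boldsymbol\Sigma_i\mathbf a|=O_p(N^{-1/2})$ for each $i$.

**B2.** For each $m$, the only maximizers of $\rho$ over $\mathcal C_m$ are $\pm\boldsymbol\beta_m$. In particular, $\nu_1>\dots>\nu_p$.

**B3.** For large $N$, the function $\rho_N$ is almost surely even and continuously differentiable near $\mathcal S_p$. The process $\mathbf Z_N=N^{1/2}(\dot\rho_N-\dot\rho)$ converges weakly in $C(\mathcal S_p,\mathbb R^p)$ to a process $\mathbf Z$.

**B4.** The variables $\zeta_{m\ell}=\frac12\boldsymbol\beta_\ell^{\rm T}\mathbf Z(\boldsymbol\beta_m)$, $m<\ell$, have a non–singular joint normal distribution.

**C.** All the $\lambda_{im}$ lie in an open interval $I$ on which $f''<0$.

**Remark 2.1.** For normal CPC populations and the sample variance, **B1**, **B3** and **B4** hold for all positive eigenvalues. Indeed, if $\mathbf S_i$ are the sample covariance matrices, then $\dot\rho_N(\mathbf a)=2\sum_i\tau_{iN}f'(\mathbf a^{\rm T}\mathbf S_i\mathbf a)\mathbf S_i\mathbf a$, and the delta method applies. The $\zeta_{m\ell}$ are independent, with variances $\sum_i\tau_if'(\lambda_{im})^2\lambda_{im}\lambda_{i\ell}$. For smooth robust scales at elliptical models, these assumptions correspond to the expansions **S3** to **S5** of BMS and the influence functions in their Section 3.2. Assumption **B2** is their **S0**, with $q=p$, together with Fisher–consistency.

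Define
$$\Delta(\mathbf y,\mathbf z)=\dot\Phi(\mathbf y)^{\rm T}(\mathbf z-\mathbf y),\qquad \Delta_{m\ell}=\Delta(\boldsymbol\lambda_m,\boldsymbol\lambda_\ell)=\sum_{i=1}^k\tau_if'(\lambda_{im})(\lambda_{i\ell}-\lambda_{im}).$$
Differentiating $\Phi$ along the segment from $\boldsymbol\lambda_m$ to $\boldsymbol\lambda_\ell$ shows that **B2** implies $\Delta_{m\ell}\le0$ for $m<\ell$. We call the pair $(m,\ell)$ *flat* if $m<\ell$ and $\Delta_{m\ell}=0$, and we write $J_m=\{\ell:(m,\ell)\text{ is flat}\}$.

**Remark 2.2.** In the notation of BMS, $\Delta_{m\ell}=\eta_{m\ell}-\eta_m$, and $\mathbf A_m$ is singular exactly when $J_m\neq\emptyset$. A flat pair does not make the axes unidentifiable, since **B2** gives $\boldsymbol\lambda_m\ne\boldsymbol\lambda_\ell$. It does require two populations to rank these two axes in opposite orders.

Finally, let $\gamma_m=\frac14(\frac23)^m$. Under **C**, let $\|\cdot\|_m$ be the norm of the inner product $\langle\mathbf y,\mathbf z\rangle_m=-\sum_i\tau_if''(\lambda_{im})y_iz_i$. For $\mathbf v,\boldsymbol\xi\in\mathbb R^{J_m}$ and a symmetric matrix $\mathbf Q$, put
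$$P_m(\mathbf v;\boldsymbol\xi,\mathbf Q)=2\boldsymbol\xi^{\rm T}\mathbf v+\mathbf v^{\rm T}\mathbf Q\mathbf v-\frac12\Big\|\sum_{\ell\in J_m}v_\ell^2(\boldsymbol\lambda_\ell-\boldsymbol\lambda_m)\Big\|_m^2. \tag{2.1}$$

## 3 Main results

### 3.1 Rates of convergence

The first Theorem gives the rates that remain valid without non–singularity. Part a) is the regular case, included for comparison.

**Theorem 3.1.** *Assume **B1** to **B3**.*

a) *If no pair is flat, then $\widehat{\boldsymbol\beta}_m-\boldsymbol\beta_m=O_p(N^{-1/2})$ for all $m$. No pair is flat when $f$ is convex.*

b) *Under **C**, $\widehat{\boldsymbol\beta}_m-\boldsymbol\beta_m=O_p(N^{-\gamma_m})$ for $m<p$, and $\widehat{\boldsymbol\beta}_p-\boldsymbol\beta_p=O_p(N^{-\gamma_{p-1}})$.*

c) *Under **C**, if $k=2$, then $\widehat{\boldsymbol\beta}_m-\boldsymbol\beta_m=O_p(N^{-1/6})$ for all $m$.*

d) *Under **C**, the successive minimizers of $\rho_N$ estimate $\boldsymbol\beta_p,\dots,\boldsymbol\beta_1$, up to sign, with error $O_p(N^{-1/2})$.*

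### 3.2 Sharpness and asymptotic distribution

The following Theorem shows that, when $k\ge p$, a single model attains the rates in b) for all $m<p$. Taking $q=2$ shows that c) is sharp in every dimension.

**Theorem 3.2.** *Suppose that $f$ is not convex, and let $2\le q\le\min(k,p)$.*

a) *There exist eigenvalues satisfying **B2** and **C** whose flat pairs are exactly those with $m<\ell\le q$.*

b) *For any such eigenvalues, assume **B1**, **B3** and **B4**. For $m<q$, let $\mathbf W_m=(W_{m\ell})_{m<\ell\le q}$ maximize $P_m(\cdot\,;\boldsymbol\xi_m,\mathbf 0)$, where*
$$\xi_{1\ell}=\zeta_{1\ell},\qquad \xi_{m\ell}=\Delta_{m,m-1}W_{m-1,m}W_{m-1,\ell}\quad(m\ge2).$$
*Almost surely, these maximizers are unique and all their entries are non–zero. Jointly for $1\le m<q$,*
$$N^{\gamma_m}(\widehat{\boldsymbol\beta}_m-\boldsymbol\beta_m)\xrightarrow{\mathcal D}\sum_{\ell=m+1}^qW_{m\ell}\boldsymbol\beta_\ell,\qquad N^{2\gamma_m}(\widehat{\boldsymbol\lambda}_m-\boldsymbol\lambda_m)\xrightarrow{\mathcal D}\sum_{\ell=m+1}^qW_{m\ell}^2(\boldsymbol\lambda_\ell-\boldsymbol\lambda_m),$$
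*and both limits are almost surely non–zero.*

For $f=\log$, a pair is flat when $\sum_i\tau_i\lambda_{i\ell}/\lambda_{im}=1$. All three pairs in (1.3) satisfy this equation, and **B2** holds by Lemma A.1, so (1.3) is an instance with $q=3$.

Thus, for $k\ge2$, assumptions **B1** to **B3** guarantee root–$N$ consistency if and only if $f$ is convex. Moreover, by Theorem 3.1 d), the asymptotic agreement between maximizing and minimizing mentioned in the Introduction of BMS does not extend to these models.

Flat pairs are exceptional, since each imposes an equation on the eigenvalues. They still govern the worst case among the models with non–singular $\mathbf A_m$. They also limit every estimator of the projection–pursuit functional when (1.1) is not assumed, as in Theorem 3.1 of BMS.

**Corollary 3.1.** *Consider centered normal populations, the variance as squared scale, $f=\log$ and $m<p\le k$. Let $F$ be a model from Theorem 3.2 with $q=p$.*

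a) *Choose $c_1,c_2,c_3>0$ so that the eigenvalues of $F$ lie in $(c_1,c_2)$ and its gaps $\nu_r-\nu_{r+1}$ exceed $c_3$. Let $\mathcal M$ be the class of CPC models satisfying **B2**, with no flat pair, eigenvalues in $[c_1,c_2]$ and gaps at least $c_3$. Then $N^{\gamma_m}\|\widehat{\boldsymbol\beta}_m-\boldsymbol\beta_m\|$ is bounded in probability uniformly over $\mathcal M$. Along some sequence of models in $\mathcal M$, it converges in distribution to $\|\mathbf W_m\|>0$.*

b) *For normal populations $G$ with arbitrary covariance matrices, let $\boldsymbol\beta_1(G),\dots,\boldsymbol\beta_p(G)$ be any successive maximizers of the population index. There are $c>0$ and normal models $F^{(N)}\to F$ such that every estimator $\mathbf b_N$ satisfies*
$$\liminf_{N\to\infty}\ \max_{G\in\{F,F^{(N)}\}}\mathbb P_G\Big(\min_\pm\|\mathbf b_N\pm\boldsymbol\beta_m(G)\|\ge cN^{-\gamma_m}\Big)\ge\frac14 .$$

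### 3.3 A fixed number of populations

Theorem 3.2 uses $m+1$ populations to reach the exponent $\gamma_m$. In view of Theorem 3.1 c), one might expect a positive exponent depending only on $k$. This fails as soon as $k=3$.

**Theorem 3.3.** *Suppose that $f$ is not convex. Let $k\ge3$, $d\ge1$, $m=2^{d+1}-2$ and $p>m$. There exist eigenvalues satisfying **B2** and **C** such that, under **B1**, **B3** and **B4**,*
$$N^{\gamma_{d+1}}\|\widehat{\boldsymbol\beta}_m-\boldsymbol\beta_m\|\xrightarrow{\mathcal D}R,\qquad \gamma_{d+1}=\tfrac14(m+2)^{-\log_2(3/2)},$$
*where $\mathbb P(R>c)>0$ for every $c>0$.*

**Remark 3.1.** The proof uses a second way in which errors propagate, represented by $\mathbf Q$ in (2.1). An earlier error $\delta$ along $\boldsymbol\beta_\ell$ gives a flat pair $(m,\ell)$ a positive curvature of order $\delta^2$, which can reproduce an error of order $\delta$ at step $m$. Two errors created separately can thus be brought into one estimated direction, and their product then tilts the next step.

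We do not claim that $R>0$ almost surely. Nor do we determine the worst exponent when $3\le k\le m<p$: Theorem 3.1 bounds it from below, and Theorem 3.3 shows that its infimum over $m$ and $p$ is zero.

## A Appendix

Choose coordinates in which $\boldsymbol\beta_m=\mathbf e_m$. Put $\epsilon=N^{-1/2}$ and $\delta_m=N^{-\gamma_m}$, so that $\delta_1^3=\epsilon$ and $\delta_{m+1}^3=\delta_m^2$. Let $K_m$ be the convex hull of $\boldsymbol\lambda_m,\dots,\boldsymbol\lambda_p$. When $f''<0$ on $I$, strict concavity gives
$$\Delta(\mathbf y,\mathbf z)>\Phi(\mathbf z)-\Phi(\mathbf y)\qquad\text{for distinct }\mathbf y,\mathbf z\in I^k. \tag{A.1}$$

### A.1 Preliminary results

**Lemma A.1.** *Under **C**, assumption **B2** holds if and only if the $\boldsymbol\lambda_m$ are distinct and $\Delta_{m\ell}\le0$ for all $m<\ell$. In that case:*

i) *$\boldsymbol\lambda_m\notin K_{m+1}$, and $\Delta_{mr}>0$ for $r<m$;*

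ii) *if all pairs among $m_1<\dots<m_s$ are flat, then $\boldsymbol\lambda_{m_1},\dots,\boldsymbol\lambda_{m_s}$ are affinely independent and $s\le k$.*

*Proof.* Necessity was noted in Section 2. Conversely, the affine function $\Delta(\boldsymbol\lambda_m,\cdot)$ is non–positive on $K_m$. By (A.1), $\boldsymbol\lambda_m$ is then the only maximizer of $\Phi$ on $K_m$. Hence $\nu_m>\nu_{m+1}=\max_{K_{m+1}}\Phi$, so $\boldsymbol\lambda_m\notin K_{m+1}$. Only the trivial convex combination of $\boldsymbol\lambda_m,\dots,\boldsymbol\lambda_p$ can therefore equal $\boldsymbol\lambda_m$, which proves **B2**. Also, $\Delta_{mr}>\nu_r-\nu_m>0$ for $r<m$.

For ii), the affine function $\Delta(\boldsymbol\lambda_{m_{j+1}},\cdot)$ vanishes at $\boldsymbol\lambda_{m_{j+1}},\dots,\boldsymbol\lambda_{m_s}$ and is positive at $\boldsymbol\lambda_{m_j}$. This gives affine independence. All $s$ points lie in the hyperplane $\Delta(\boldsymbol\lambda_{m_1},\cdot)=0$, so $s\le k$. $\square$

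From now on assume **B1** to **B3**. Apply Skorohod's representation to the pair $(\mathbf Z_N,\sup_{\mathcal S_p}|\rho_N-\rho|)$, and draw the samples from their conditional distribution given this pair. We may then suppose that, almost surely,
$$\sup_{\mathcal S_p}|\rho_N-\rho|\to0,\qquad \sup_{\mathcal S_p}\|\mathbf Z_N-\mathbf Z\|\to0. \tag{A.2}$$
We fix such an outcome, so that $O$ and $o$ refer to numerical sequences.

By induction, $\widehat{\boldsymbol\beta}_m\to\mathbf e_m$. Indeed, if the earlier directions converge, then $\mathcal B_m$ contains points tending to $\mathbf e_m$. Every limit point of $\widehat{\boldsymbol\beta}_m$ thus lies in $\mathcal C_m$ and has index at least $\nu_m$, and **B2** applies.

We next parametrize step $m$, omitting the dependence on $m$ from the notation. Write $b_{r\ell}=\mathbf e_\ell^{\rm T}\widehat{\boldsymbol\beta}_r$ and $\mathbf M=(b_{rj})_{r,j<m}$, so that $\mathbf M\to\mathbf I$. For $\ell\ge m$, let
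$$\mathbf t_\ell=(b_{r\ell})_{r<m},\qquad \mathbf T_\ell=(T_{r\ell})_{r<m}=-\mathbf M^{-1}\mathbf t_\ell=-\mathbf t_\ell+o(\|\mathbf t_\ell\|).$$
For $\boldsymbol\theta=(\theta_\ell)_{\ell>m}$, define
$$\mathbf h=\mathbf T_m+\sum_{\ell>m}\theta_\ell\mathbf T_\ell,\qquad \mathbf a=(\mathbf h,1,\boldsymbol\theta),\qquad \mathbf y=\|\mathbf a\|^{-2}\sum_{r=1}^pa_r^2\boldsymbol\lambda_r,\qquad L(\boldsymbol\theta)=\rho_N(\mathbf a/\|\mathbf a\|).$$
The vectors $\mathbf a/\|\mathbf a\|$ are exactly the elements of $\mathcal B_m$ with positive $m$–th coordinate. Hence $\widehat{\boldsymbol\theta}=(b_{m\ell}/b_{mm})_{\ell>m}$ is an unconstrained maximizer of $L$. Let $\widehat{\mathbf h}$ be the corresponding value of $\mathbf h$. Both tend to zero, and
$$\widehat{\boldsymbol\beta}_m-\mathbf e_m=O(\|\widehat{\boldsymbol\theta}\|+\|\mathbf t_m\|). \tag{A.3}$$

We have $\rho(\mathbf a/\|\mathbf a\|)=\Phi(\mathbf y)$ and $\partial\mathbf y/\partial a_r=2a_r\|\mathbf a\|^{-2}(\boldsymbol\lambda_r-\mathbf y)$. Along any sequence $\boldsymbol\theta\to\mathbf 0$, the vector $\mathbf a/\|\mathbf a\|$ tends to $\mathbf e_m$ and its derivative in $\theta_\ell$ tends to $\mathbf e_\ell$. The chain rule and (A.2) give, along any such sequence,
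$$\frac{\|\mathbf a\|^2}{2}\frac{\partial L}{\partial\theta_\ell}=\theta_\ell\,\Delta(\mathbf y,\boldsymbol\lambda_\ell)+\sum_{r<m}T_{r\ell}\,h_r\,\Delta(\mathbf y,\boldsymbol\lambda_r)+\epsilon\{\zeta_{m\ell}+o(1)\}. \tag{A.4}$$
The left side vanishes at $\widehat{\boldsymbol\theta}$.

**Lemma A.2.** i) *If $\ell>m$ and $(m,\ell)$ is not flat, then $\widehat\theta_\ell=O(\|\mathbf t_\ell\|\,\|\widehat{\mathbf h}\|+\epsilon)$.*

ii) *Let $\ell\ge m$. Let $\omega$ be the maximum of $|b_{j\ell}|$ over the flat pairs $(j,\ell)$ with $j<m$, or zero if there are none. If $r<m$ and $(r,\ell)$ is not flat, then $b_{r\ell}=o(\omega)+O(\epsilon)$.*

*Proof.* Part i) follows from (A.4), because $\Delta(\mathbf y,\boldsymbol\lambda_\ell)\to\Delta_{m\ell}\neq0$. Applied at step $r$, it gives $b_{r\ell}=o(\max_{j<r}|b_{j\ell}|)+O(\epsilon)$. Induction on $r$ yields ii). $\square$

The next Lemma deals with the flat coordinates. Write $J=J_m$, $\mathbf d_\ell=\boldsymbol\lambda_\ell-\boldsymbol\lambda_m$ and $\alpha=\|(\widehat\theta_\ell)_{\ell\in J}\|$.

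**Lemma A.3.** *Assume **C** and $J\ne\emptyset$.*

i) *We have $\alpha^3=O\big(\alpha\|\widehat{\mathbf h}\|^2+\max_{\ell\in J}\sum_{r<m}|T_{r\ell}\widehat h_r|+\epsilon\big)$.*

ii) *Let $\delta\to0$ be a positive sequence with $\epsilon=O(\delta^3)$ and $\|\mathbf t_m\|=o(\delta)$. Suppose that, for $\ell,j\in J$, we have $\|\mathbf t_\ell\|=O(\delta)$, $\|\mathbf t_\ell\|\|\mathbf t_m\|=O(\delta^3)$ and*
$$\delta^{-3}\Big(\epsilon\zeta_{m\ell}+\sum_{r<m}\Delta_{mr}b_{rm}b_{r\ell}\Big)\to\xi_\ell,\qquad \delta^{-2}\sum_{r<m}\Delta_{mr}b_{r\ell}b_{rj}\to Q_{\ell j}.$$
*Then $\widehat{\boldsymbol\beta}_m-\mathbf e_m=\sum_{\ell\in J}b_{m\ell}\mathbf e_\ell+o(\delta)$. The sequence $(b_{m\ell}/\delta)_{\ell\in J}$ is bounded, and each of its limit points maximizes $P_m(\cdot\,;\boldsymbol\xi,\mathbf Q)$.*

*Proof.* Let $\boldsymbol\theta^0$ be $\boldsymbol\theta$ with its coordinates in $J$ set to zero, and let $\mathbf z=\sum_{\ell\in J}\theta_\ell^2\mathbf d_\ell$. Then
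$$\mathbf y-\boldsymbol\lambda_m=\|\mathbf a\|^{-2}\mathbf z+O(\|\mathbf h\|^2+\|\boldsymbol\theta^0\|^2).$$
For $\ell\in J$, the function $\Delta(\cdot,\boldsymbol\lambda_\ell)$ is continuously differentiable and vanishes at $\boldsymbol\lambda_m$, where its gradient is $\ddot\Phi(\boldsymbol\lambda_m)\mathbf d_\ell-\dot\Phi(\boldsymbol\lambda_m)$. Flatness gives $\dot\Phi(\boldsymbol\lambda_m)^{\rm T}\mathbf z=0$. Therefore, as $\boldsymbol\theta\to\mathbf 0$,
$$\Delta(\mathbf y,\boldsymbol\lambda_\ell)=-\langle\mathbf d_\ell,\mathbf z\rangle_m+o(\|\boldsymbol\theta-\boldsymbol\theta^0\|^2)+O(\|\mathbf h\|^2+\|\boldsymbol\theta^0\|^2). \tag{A.5}$$

i) Lemma A.2 i) gives $\widehat{\boldsymbol\theta}^0=o(\|\widehat{\mathbf h}\|)+O(\epsilon)$. Evaluate (A.4) at $\widehat{\boldsymbol\theta}$, multiply by $\widehat\theta_\ell$ and sum over $J$. By (A.5),
$$\|\mathbf z\|_m^2=o(\alpha^4)+O\Big(\alpha^2\|\widehat{\mathbf h}\|^2+\alpha\max_{\ell\in J}\sum_{r<m}|T_{r\ell}\widehat h_r|+\alpha\epsilon\Big).$$
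Since $\|\mathbf z\|\ge\alpha^2\operatorname{dist}(\boldsymbol\lambda_m,K_{m+1})$, the bound follows from Lemma A.1 i).

ii) The definition of $\widehat{\mathbf h}$ and the bound on $\widehat{\boldsymbol\theta}^0$ give $\widehat{\mathbf h}=O(\|\mathbf t_m\|+\delta\alpha+\epsilon)=o(\delta)$. Part i) becomes $\alpha^3=O(\alpha\delta^2+\delta^3)$, so $\alpha=O(\delta)$. Consequently $\widehat{\boldsymbol\theta}^0=o(\|\mathbf t_m\|+\delta^2)$, and the expansion of $\widehat{\boldsymbol\beta}_m$ follows.

Now take $\boldsymbol\theta=\widehat{\boldsymbol\theta}^0+\delta\mathbf v$, with $\mathbf v$ supported on $J$. Uniformly for bounded $\mathbf v$,
$$\mathbf h=-\mathbf t_m-\delta\sum_{j\in J}v_j\mathbf t_j+o(\|\mathbf t_m\|+\delta^2)=o(\delta).$$
For $\ell\in J$, the sum in (A.4) therefore equals
$$\sum_{r<m}\Delta_{mr}b_{r\ell}\Big(b_{rm}+\delta\sum_{j\in J}v_jb_{rj}\Big)+o(\delta^3).$$
Together with (A.5), this yields
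$$\frac{1}{2\delta^3}\frac{\partial L}{\partial\theta_\ell}\to\xi_\ell+(\mathbf Q\mathbf v)_\ell-v_\ell\Big\langle\mathbf d_\ell,\sum_{j\in J}v_j^2\mathbf d_j\Big\rangle_m=\frac12\frac{\partial P_m}{\partial v_\ell}.$$
Integrating, $\delta^{-4}\{L(\widehat{\boldsymbol\theta}^0+\delta\mathbf v)-L(\widehat{\boldsymbol\theta}^0)\}\to P_m(\mathbf v;\boldsymbol\xi,\mathbf Q)$ uniformly on bounded sets. The left side is maximized by the bounded sequence $(\widehat\theta_\ell/\delta)_{\ell\in J}$, and $b_{mm}\to1$. This proves the last assertion. $\square$

**Remark A.1.** Suppose that $\mathbf Q$ is diagonal and the $\mathbf d_\ell$, $\ell\in J$, are linearly independent. If $\mathbf v$ maximizes $P_m$, then $\xi_\ell v_\ell\ge0$, and the squares $A_\ell=v_\ell^2$ maximize
$$\sum_{\ell\in J}\big(2|\xi_\ell|A_\ell^{1/2}+Q_{\ell\ell}A_\ell\big)-\frac12\Big\|\sum_{\ell\in J}A_\ell\mathbf d_\ell\Big\|_m^2 \tag{A.6}$$
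over $[0,\infty)^J$. This function is strictly concave and tends to $-\infty$ at infinity, locally uniformly in $(\boldsymbol\xi,\mathbf Q)$. Its maximizer is thus unique and continuous in $(\boldsymbol\xi,\mathbf Q)$. If $\xi_\ell\neq0$, the infinite slope at zero forces $A_\ell>0$.

### A.2 Proof of Theorem 3.1

a) Lemma A.2 ii) gives $b_{r\ell}=O(\epsilon)$ for all $r<\ell$, and (A.3) applies. If $f$ is convex, then $\Delta_{m\ell}\le\nu_\ell-\nu_m<0$ for $m<\ell$.

b) Let $m<p$ and $t=\max_{\ell\ge m}\|\mathbf t_\ell\|$, so that $\widehat{\mathbf h}=O(t)$. Put
$$\mathbf y_0=\frac{\boldsymbol\lambda_m+\sum_{\ell>m}\widehat\theta_\ell^2\boldsymbol\lambda_\ell}{1+\|\widehat{\boldsymbol\theta}\|^2}.$$
At $\widehat{\boldsymbol\theta}$ we have $\mathbf y-\mathbf y_0=O(t^2)$. Multiply (A.4) by $\widehat\theta_\ell$ and sum over $\ell>m$. Since $\Delta(\mathbf y_0,\cdot)$ is affine and vanishes at $\mathbf y_0$, we obtain
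$$\Delta(\mathbf y_0,\boldsymbol\lambda_m)=-\sum_{\ell>m}\widehat\theta_\ell^2\,\Delta(\mathbf y_0,\boldsymbol\lambda_\ell)=O\big((t^2+\epsilon)\|\widehat{\boldsymbol\theta}\|\big).$$
On the other hand, $\Delta(\boldsymbol\lambda_m,\mathbf y_0)\le0$, and $\Phi$ is strongly concave on $K_1$. Hence, for some $c,c'>0$,
$$\Delta(\mathbf y_0,\boldsymbol\lambda_m)\ge\Delta(\mathbf y_0,\boldsymbol\lambda_m)+\Delta(\boldsymbol\lambda_m,\mathbf y_0)\ge c\|\mathbf y_0-\boldsymbol\lambda_m\|^2\ge c'\|\widehat{\boldsymbol\theta}\|^4,$$
where the last step uses $\operatorname{dist}(\boldsymbol\lambda_m,K_{m+1})>0$. Thus $\|\widehat{\boldsymbol\theta}\|^3=O(t^2+\epsilon)$.

We have $t=0$ for $m=1$ and, inductively, $t=O(\delta_{m-1})$ for $m>1$. By (A.3), $\widehat{\boldsymbol\beta}_m-\mathbf e_m=O(\delta_m)$. For $m=p$, (A.3) gives directly $O(\|\mathbf t_p\|)=O(\delta_{p-1})$.

c) Put $\delta=\delta_1$. We show by induction on $m$ that, for $\ell>m$, we have $b_{m\ell}=O(\delta)$, and $b_{m\ell}=O(\delta^2)$ if $(m,\ell)$ is not flat. By (A.3), this suffices.

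Suppose it holds at the earlier steps. Then $\mathbf M=\mathbf I+O(\delta)$, $\mathbf T_\ell=-\mathbf t_\ell+O(\delta^2)$ and $\widehat{\mathbf h}=O(\delta)$. Lemma A.2 i) gives the assertion for the pairs that are not flat. It follows that $\widehat{\mathbf h}=-\mathbf t_m+O(\delta^2+\delta\alpha)$.

Let $\ell\in J_m$ and $r<m$. Since $k=2$, Lemma A.1 ii) shows that $(r,m)$ and $(r,\ell)$ are not both flat. Therefore $b_{rm}b_{r\ell}=O(\delta^3)$, and $T_{r\ell}\widehat h_r=O(\delta^3+\delta^2\alpha)$. Lemma A.3 i) gives $\alpha^3=O(\alpha\delta^2+\delta^3)$, so $\alpha=O(\delta)$.

d) By concavity, $\rho(\mathbf a)\ge\sum_ra_r^2\nu_r$ on $\mathcal S_p$. So the unique successive minimizers of $\rho$ are $\pm\mathbf e_p,\dots,\pm\mathbf e_1$. Moreover, $\Delta_{mr}>0$ for $r<m$. The proof of a) does not use the sign of $f'$, and it applies to $-f$ with the axes in reverse order. $\square$

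### A.3 Proof of Theorem 3.2 and Corollary 3.1

*Proof of Theorem 3.2.* a) As $f$ is not convex, $f''<0$ on some open interval $I$. Choose $\boldsymbol\lambda_1\in I^k$. Given $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_m$, with $m<q$ and all pairs flat, the affine space
$$E_m=\{\mathbf z:\Delta(\boldsymbol\lambda_r,\mathbf z)=0,\ 1\le r\le m\}$$
contains $\boldsymbol\lambda_m$ and has dimension at least $k-m\ge1$. Choose $\boldsymbol\lambda_{m+1}\in E_m\cap I^k$ different from $\boldsymbol\lambda_m$. By (A.1), $\nu_{m+1}<\nu_m$, so the points are distinct.

Choose each of $\boldsymbol\lambda_{q+1},\dots,\boldsymbol\lambda_p$ in $I^k$, strictly smaller in every coordinate than all its predecessors. Since $f'>0$, the new values $\Delta_{m\ell}$, $m<\ell$, are negative. Lemma A.1 gives **B2**.

b) By **B4**, we may assume that $\zeta_{1\ell}\ne0$ for all $\ell$. We apply Lemma A.3 ii) at step $m$ with $\delta=\delta_m$. For $m=1$, its hypotheses hold with $\boldsymbol\xi=\boldsymbol\xi_1$ and $\mathbf Q=\mathbf 0$.

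For $m\ge2$, the proof of Theorem 3.1 b) gives $\|\mathbf t_\ell\|=O(\delta_{m-1})$ for all $\ell\ge m$. So the order conditions hold, and $\mathbf Q=\mathbf 0$. Both $\epsilon$ and the products $b_{rm}b_{r\ell}$ with $r<m-1$ are $o(\delta_m^3)$. By induction, the remaining term satisfies
$$\delta_m^{-3}\Delta_{m,m-1}b_{m-1,m}b_{m-1,\ell}\to\Delta_{m,m-1}W_{m-1,m}W_{m-1,\ell}=\xi_{m\ell}\ne0 .$$
In either case, Lemma A.1 ii) and Remark A.1 show that $P_m$ has a unique maximizer $\mathbf W_m$, with non–zero entries. This proves the limit for the directions. The convergence is joint because it holds at almost every outcome.

Finally, **B1** gives $\widehat{\boldsymbol\lambda}_m-\boldsymbol\lambda_m=\sum_rb_{mr}^2(\boldsymbol\lambda_r-\boldsymbol\lambda_m)+O_p(\epsilon)$, and $\epsilon=o(\delta_m^2)$. The resulting limit is non–zero because $\boldsymbol\lambda_m\notin K_{m+1}$. $\square$

*Proof of Corollary 3.1.* a) Take any sequence of models in $\mathcal M$. By orthogonal equivariance, assume $\boldsymbol\beta=\mathbf I$. Pass to a subsequence along which the eigenvalues converge. By Lemma A.1, the limit satisfies **B2**.

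Let $\rho$ now denote the index of the $N$–th model. Then (A.2) can still be arranged, since the matrices $N^{1/2}(\mathbf S_i-\boldsymbol\Sigma_i)$ converge in distribution. Consistency follows as before, because $\rho$ converges uniformly to the index of the limit model. The constants in the proof of Theorem 3.1 b) depend on the model only through $[c_1,c_2]$ and the distances $\operatorname{dist}(\boldsymbol\lambda_r,K_{r+1})$, which have positive limits. That proof therefore applies along the subsequence, and gives the uniform bound.

Next, replace each $\boldsymbol\lambda_r$ in $F$ by $(1-1/N)^r\boldsymbol\lambda_r$. Then $\Delta_{r\ell}=(1-1/N)^{\ell-r}-1<0$ for $r<\ell$, so these models lie in $\mathcal M$ for large $N$. The Kullback–Leibler divergence between the law of the whole sample and its law under $F$ is $O(1/N)$. The limit in Theorem 3.2 is therefore unchanged.

b) Let $F^{(N)}$ have covariance matrices $\boldsymbol\Lambda_i+\kappa\epsilon\mathbf 1\mathbf 1^{\rm T}$, where $\mathbf 1$ is the vector of ones. The divergence between the sample laws under $F^{(N)}$ and $F$ is $O(\kappa^2)$, uniformly in $N$. Fix $\kappa>0$ so that their total variation distance is at most $1/2$.

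The population indices of $F^{(N)}$, taken in place of $\rho_N$, form a non–random sequence satisfying (A.2), with $\zeta_{1\ell}=\kappa\sum_i\tau_i/\lambda_{i1}\neq0$. The proof of Theorem 3.2 b) shows that $\min_\pm\|\boldsymbol\beta_m(F^{(N)})\pm\mathbf e_m\|/\delta_m$ has a positive limit. Take $c$ smaller than half of it. For large $N$, no vector is within $c\delta_m$ of both targets, up to sign. The two error probabilities thus add up to at least $1/2$, by Le Cam's two–point argument. $\square$

### A.4 Proof of Theorem 3.3

We first describe the pattern of flat pairs. A *$d$–block for the index $w$* is a run of $2^{d+1}-2$ consecutive indices smaller than $w$, together with a set of marked pairs. A $0$–block is empty. For $d\ge1$, a $d$–block for $w$ consists of the following four parts, in this order:
$$\text{a }(d-1)\text{–block for }w,\qquad\text{a }(d-1)\text{–block for }u,\qquad\text{an index }x,\qquad\text{the index }u .$$
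Its marked pairs are those of the two sub–blocks, together with $(x,u)$, $(x,w)$ and $(u,w)$.

Fix an open interval $I$ on which $f''<0$. The next Lemma realizes this pattern with any $k\ge3$ populations.

**Lemma A.4.** *Let $k\ge3$. Let $\mathbf c\neq\boldsymbol\lambda_w$ be points of $I^k$ with $\Delta(\mathbf c,\boldsymbol\lambda_w)=0$, and let $\mathcal U\subset I^k$ be an open neighborhood of $\mathbf c$. To the indices of a $d$–block for $w$ one can assign points $\boldsymbol\lambda_r\in\mathcal U$, distinct from each other and from $\boldsymbol\lambda_w$, with the following property. For $r<\ell$, each in the block or equal to $w$, the value $\Delta_{r\ell}$ is zero if $(r,\ell)$ is marked and negative otherwise.*

*Proof.* The map $(\mathbf y,\kappa)\mapsto\kappa\Delta(\mathbf y,\cdot)$ is continuously differentiable, with values in the $(k+1)$–dimensional space of affine functions. If its differential at $(\mathbf y,1)$ annihilates $(\mathbf y',\kappa')$, then
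$$\ddot\Phi(\mathbf y)\mathbf y'+\kappa'\dot\Phi(\mathbf y)=\mathbf 0,\qquad \dot\Phi(\mathbf y)^{\rm T}\mathbf y'=0.$$
These equations give $\mathbf y'^{\rm T}\ddot\Phi(\mathbf y)\mathbf y'=0$, so $\mathbf y'=\mathbf 0$ and $\kappa'=0$. By the inverse function theorem, for any $\mathbf y\in I^k$, any affine $\psi$ and small $t>0$, we can solve
$$\kappa_t\,\Delta(\mathbf y_t,\cdot)=\Delta(\mathbf y,\cdot)+t\psi,\qquad\kappa_t>0,\qquad\mathbf y_t\to\mathbf y\ \text{ as }t\to0. \tag{A.7}$$

We argue by induction on $d$, the case $d=0$ being empty. Put $\boldsymbol\lambda_u=\mathbf c$. The affine functions vanishing at $\boldsymbol\lambda_u$ and $\boldsymbol\lambda_w$ form a space of dimension $k-1\ge2$. Choose one that is not a multiple of $\Delta(\boldsymbol\lambda_u,\cdot)$, and apply (A.7) at $\boldsymbol\lambda_u$. This gives $\boldsymbol\lambda_x\in\mathcal U$, different from $\boldsymbol\lambda_u$, with $\Delta_{xu}=\Delta_{xw}=0$. By (A.1), $\Delta_{ux}=\Delta_{ux}+\Delta_{xu}>0$. Since $\Delta_{uw}=0$, the points $\boldsymbol\lambda_x,\boldsymbol\lambda_u,\boldsymbol\lambda_w$ are affinely independent.

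Now apply (A.7) at $\boldsymbol\lambda_x$, with $\psi$ taking the values $(-1,-1,0)$ at these three points. We obtain $\mathbf c_1\in\mathcal U$, $\mathbf c_1\ne\boldsymbol\lambda_w$, such that
$$\Delta(\mathbf c_1,\boldsymbol\lambda_x)<0,\qquad\Delta(\mathbf c_1,\boldsymbol\lambda_u)<0,\qquad\Delta(\mathbf c_1,\boldsymbol\lambda_w)=0.$$
The values $(-1,0,-1)$ similarly give $\mathbf c_2\in\mathcal U$, $\mathbf c_2\ne\boldsymbol\lambda_u$, such that
$$\Delta(\mathbf c_2,\boldsymbol\lambda_x)<0,\qquad\Delta(\mathbf c_2,\boldsymbol\lambda_u)=0,\qquad\Delta(\mathbf c_2,\boldsymbol\lambda_w)<0.$$
We take $\mathbf c_2$ so close to $\boldsymbol\lambda_x$ that also $\Delta(\mathbf c_1,\mathbf c_2)<0$.

The five strict inequalities persist when $\mathbf c_1$ and $\mathbf c_2$ range over small open neighborhoods $\mathcal U_1,\mathcal U_2\subset\mathcal U$. The induction hypothesis, applied to $(\boldsymbol\lambda_w,\mathbf c_1,\mathcal U_1)$ and $(\boldsymbol\lambda_u,\mathbf c_2,\mathcal U_2)$, provides the two sub–blocks, and all signs are then as required. The points of a marked pair are distinct by construction, and those of any other pair are distinct because $\Delta_{r\ell}<0$. $\square$

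*Proof of Theorem 3.3.* Take any distinct $\mathbf c,\boldsymbol\lambda_{m+1}\in I^k$ with $\Delta(\mathbf c,\boldsymbol\lambda_{m+1})=0$. By Lemma A.4, realize $1,\dots,m$ as a $d$–block for $m+1$. Add the remaining eigenvalues as in the proof of Theorem 3.2 a). By Lemma A.1, **B2** holds, and the flat pairs are exactly the marked ones.

Let $\mathcal G$ be any block occurring in the recursion, say an $s$–block for $w$. It has two properties, which hold for the full block and pass from a block to its sub–blocks:

- if $(r,\ell)$ is flat and $\ell\in\mathcal G$, then $r\in\mathcal G$;
- if $(r,w)$ is flat and $r\notin\mathcal G$, then $r$ comes after $\mathcal G$.

For $s\ge1$, let $x,u$ be the last two indices of $\mathcal G$. We prove by induction on $s$ that
$$b_{rw}=O(\delta_s)\ \ (r<u),\qquad \frac{|b_{uw}|}{\delta_{s+1}}\to R_{\mathcal G},\qquad \frac{\|\widehat{\boldsymbol\beta}_u-\mathbf e_u\|}{\delta_{s+1}}\to R_{\mathcal G}, \tag{A.8}$$
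where $R_{\mathcal G}$ is a continuous function of the variables $\zeta_{r\ell}$ with $r\in\mathcal G$, whose range contains $(0,\infty)$.

*Step $x$.* Here $J_x=\{u,w\}$. No flat pair ends at $x$, so Lemma A.2 ii) gives $\mathbf t_x=O(\epsilon)$.

If $s=1$, no flat pair $(r,u)$ or $(r,w)$ has $r<x$, so also $\mathbf t_u,\mathbf t_w=O(\epsilon)$. Lemma A.3 ii) applies with
$$\delta=\delta_1,\qquad\boldsymbol\xi=(\zeta_{xu},\zeta_{xw}),\qquad\mathbf Q=\mathbf 0.$$

If $s\ge2$, let $u_1$ and $u_2=x-1$ be the last indices of the two sub–blocks, and let $R_1,R_2$ be their limits in (A.8). By the induction hypothesis, all entries of $\mathbf t_u$ except $b_{u_2u}$ are $o(\delta_s)$. All entries of $\mathbf t_w$ except $b_{u_1w}$ are also $o(\delta_s)$: this follows from (A.8) for $r<u_1$, and from Lemma A.2 ii) for $u_1<r<x$. As $u_1\neq u_2$ and $\epsilon=o(\delta_s^3)$, Lemma A.3 ii) applies with
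$$\delta=\delta_s,\qquad\boldsymbol\xi=\mathbf 0,\qquad Q_{uu}=\Delta_{xu_2}R_2^2,\qquad Q_{ww}=\Delta_{xu_1}R_1^2,\qquad Q_{uw}=0 .$$

In both cases, $\mathbf d_u=\boldsymbol\lambda_u-\boldsymbol\lambda_x$ and $\mathbf d_w=\boldsymbol\lambda_w-\boldsymbol\lambda_x$ are linearly independent. By Remark A.1, $(b_{xu}^2,b_{xw}^2)/\delta_s^2$ converges to the maximizer $(A_u,A_w)$ of (A.6), which is continuous in $(\boldsymbol\xi,\mathbf Q)$.

*Step $u$.* Here $J_u=\{w\}$. The preceding bounds give $\mathbf t_u,\mathbf t_w=O(\delta_s)$, and $b_{ru}b_{rw}=o(\delta_s^2)$ for $r<x$. Along any subsequence on which $b_{xu}b_{xw}$ has constant sign, Lemma A.3 ii) applies with
$$\delta=\delta_{s+1},\qquad\xi=\pm\Delta_{ux}(A_uA_w)^{1/2},\qquad Q=0.$$
Maximizing $2\xi v-\frac12\|\boldsymbol\lambda_w-\boldsymbol\lambda_u\|_u^2v^4$ gives (A.8), with
$$R_{\mathcal G}=\left\{\frac{\Delta_{ux}(A_uA_w)^{1/2}}{\|\boldsymbol\lambda_w-\boldsymbol\lambda_u\|_u^2}\right\}^{1/3}.$$

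*The range of $R_{\mathcal G}$.* Given $c>0$, put $A_\ell=c/\|\mathbf d_\ell\|_x$ for $\ell=u,w$. By concavity, this point maximizes (A.6) exactly when
$$|\xi_\ell|A_\ell^{-1/2}+Q_{\ell\ell}=c\,\|\mathbf d_\ell\|_x\left(1+\frac{\langle\mathbf d_u,\mathbf d_w\rangle_x}{\|\mathbf d_u\|_x\|\mathbf d_w\|_x}\right),\qquad\ell=u,w.$$
The right sides are positive by linear independence. For $s=1$, the equations can be met by choosing $\zeta_{xu}$ and $\zeta_{xw}$. For $s\ge2$, they can be met because $\Delta_{xu_1},\Delta_{xu_2}>0$, while $R_1$ and $R_2$ depend on disjoint sets of variables and take all positive values. Since $c$ is arbitrary and $\Delta_{ux}>0$, the function $R_{\mathcal G}$ takes all positive values. This completes the induction.

For the full block, $u=m$, and (A.8) is the stated convergence with $R=R_{\mathcal G}$. For every $c>0$, the set of values of $(\zeta_{r\ell})$ on which $R>c$ is open and non–empty. By **B4**, it has positive probability. $\square$
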